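\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\def\Var{\mathrm{Var}}
\def\MSE{\mathrm{MSE}}
\def\Bias{\mathrm{Bias}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\LSA{M_{I_n^*}}

\title{An Elementary Analysis of Upper Confidence Bound Estimators of the Maximum Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The largest of several unknown means can be estimated by running an upper confidence bound (UCB) policy and averaging the samples of the most sampled system. The main theorem of Zhang, Liu and Shi (2024) states that this {\it largest-size average (LSA)} has mean squared error $O(1/n)$ and an eventually negative bias of size $O(\nu_n/n^{3/2})$, where $n$ is the budget and $\nu_n$ the exploration rate. We give a short proof that rests on Hoeffding's inequality and Wald's identities. Truncating one denominator removes the need for high moments of the sample sizes and of stopped sums. It also yields the exact leading term of the mean squared error, and the central limit theorem. The sign of the bias, for which the original argument is incomplete, follows from a summation by parts whenever the best system has positive variance.
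\end{abstract}

\section{Introduction}

The largest mean among finitely many stochastic systems is the quantity of interest in several areas. It is the value of a coherent risk measure with finitely many scenarios (Lesnevski et al. 2007), the effect of the best treatment in a clinical trial, and the value of a state in a Markov decision process (Chang et al. 2005). The UCB policy (Auer et al. 2002) suits its estimation, because it spends almost the whole budget on the best system.

Zhang et al. (2024) studied two estimators under this policy, the {\it grand average (GA)} of all samples and their new LSA estimator. Their main result, Theorem 7, describes the bias, variance and mean squared error (MSE) of LSA, and is their reason for preferring it to GA. Its proof has two long preliminaries. Moments of every order of the sample sizes are bounded through a multinomial expansion (their Proposition 1). Moments of every order of stopped sums are bounded by an induction on polynomial martingales (their Lemma A2). Both are called for because the proof divides by the sample size of the best system, which may be as small as one. The negative sign is then inferred from the dominance of one term of the bias. However, the size of that term is bounded only from above, and its sign is justified informally.

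The bias of adaptively collected averages has a literature of its own. Bowden and Trippa (2017) expressed it as a covariance between the average and the sample size. Nie et al. (2018) and Shin et al. (2019a) obtained weak inequalities for its sign under monotonicity conditions on the policy. The latter authors also showed that selecting the system from the data, as LSA does, can reverse the sign. The closest result on its size is Proposition 2 of Wang et al. (2026), whose paper develops a fluid approximation of index policies. Under their assumptions, it bounds the absolute bias of the average of the unique best system by $O(\sqrt{\nu_n}/n^{3/2}+n^{-\eta})$ for certain $\eta>1$. Its first term is smaller than ours, but it concerns a fixed system and does not give the sign.

Consistency of adaptively selected averages was treated by Shin et al. (2019b). Central limit theorems (CLTs) under UCB have been derived from the stability of the sample sizes; see Kalvit and Zeevi (2021) and Khamaru and Zhang (2024). For logarithmic exploration, Meng et al. (2026) found the leading term of the variance of the total reward, and hence of GA. Like us, they start from the counting argument of Auer et al. (2002).

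This paper contributes the following.
\begin{itemize}
\item We prove the bias, variance and MSE bounds for LSA without either preliminary. With $K$ systems, LSA never divides by less than $n/K$, so the analysis need not do so either. A second moment and one union bound on the sample sizes then suffice.
\item The same decomposition shows that LSA is within $o(n^{-1/2})$, in $L^2$, of an ordinary average of $n$ samples of the best system. This removes a factor $K^2$ from the variance bound and reduces the CLT to the classical one. GA is handled in the same way, so no martingale or random-index CLT is used.
\item We give a complete proof that the bias of LSA is eventually negative when the best system has positive variance. The assertion is false if this condition is simply omitted.
\end{itemize}

Sections 2 and 3 describe the model and the estimators. Section 4 states the results and Section 5 concludes. All proofs are in the appendix, and none uses a result of Zhang et al. (2024).

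\section{Problem and Backgrounds}

There are $K\ge2$ systems. The $j$th sample drawn from system $k$ is $X_{k,j}$. The whole array $\{X_{k,j}\}$ is defined in advance and has independent entries. Those of system $k$ share a distribution with mean $\mu_k$ and variance $\sigma_k^2$. The target is $\mu^*=\max_k\mu_k$.

\begin{assumption}\label{a1}
For some $\bar\gamma>0$, $\E\exp\{\lambda(X_{k,1}-\mu_k)\}\le\exp(\bar\gamma^2\lambda^2/2)$ for all $k$ and all real $\lambda$.
\end{assumption}

\begin{assumption}\label{a2}
Exactly one system has mean $\mu^*$.
\end{assumption}

We label this system $1$, so that $\Delta_k=\mu^*-\mu_k>0$ for $k\ne1$. We write $\|\cdot\|_p$ for the $L^p$ norm, and
\[
\bar X_k[s]=\frac1s\sum_{j=1}^sX_{k,j},\qquad S_k(s)=\sum_{j=1}^s(X_{k,j}-\mu_k).
\]
Our benchmark is $\bar X_1[n]$, the estimator one would use if the best system were known. Limits are taken as $n\to\infty$, and implied constants may depend on the distributions and on the policy.

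\section{An Upper Confidence Bound Approach}

Let $T_k(t)$ count the samples taken from system $k$ in rounds $1,\ldots,t$. The {\it index} of system $k$ at count $s$ in round $t$ is
\[
U_k(s,t)=\bar X_k[s]+\sqrt{2\nu_t/s}.
\]

\noindent{\bf Algorithm 1 (generalized UCB policy, GUCB).}
\begin{enumerate}
\item {\bf Initialization}: Use rounds $1,\ldots,K$ to sample every system once.
\item {\bf Repeat}: In round $t>K$, sample a system that maximizes $U_k(T_k(t-1),t)$.
\end{enumerate}
Ties may be broken by any rule based on the past and on independent auxiliary randomness.

\begin{assumption}\label{a3}
The exploration rate $\nu_t\ge0$ is nondecreasing, $\nu_t=o(t)$, and $\nu_t\ge4\bar\gamma^2\log t$ for all large $t$.
\end{assumption}

This covers the range $4\bar\gamma^2\log t\le\nu_t\le t^{1-\delta}$ of Zhang et al. (2024). Monotonicity is implicit there: the proof of their Proposition 1 uses $\nu_t\le\nu_n$ for $t\le n$. Without it, all results below except the sign of the LSA bias hold, with the same proofs, once $\nu_n$ is replaced by $\max_{t\le n}\nu_t$.

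Let $I_n^*$ be any maximizer of $T_k(n)$ over $k$. The GA and LSA estimators are, respectively,
\[
\widetilde M_n=\frac1n\sum_{k=1}^KT_k(n)\bar X_k[T_k(n)]
\qquad\text{and}\qquad
\LSA=\bar X_{I_n^*}[T_{I_n^*}(n)].
\]

\section{Theoretical Analysis}

We begin with the sample sizes of the inferior systems. The following proposition is proved in Section \ref{pf:prop} of the appendix.

\begin{proposition}\label{prop}
Suppose that Assumptions \ref{a1}--\ref{a3} hold. For $k\ne1$,
\[
\|T_k(n)\|_2\le\frac{8\nu_n}{\Delta_k^2}+O(1),\qquad
\frac{T_k(n)}n\overset{a.s.}{\longrightarrow}0,\qquad
\P\Big(T_k(n)\ge\frac nK\Big)=O(n^{-2}).
\]
\end{proposition}

\subsection{GA Estimator}

GA differs from the benchmark in only $O(\nu_n)$ samples on average. This gives the next theorem, proved in Section \ref{pf:GA}. It is included for comparison and is not needed for LSA.

\begin{theorem}\label{thm:GA}
Suppose that Assumptions \ref{a1}--\ref{a3} hold. Then $\widetilde M_n\to\mu^*$ almost surely,
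\[
\Bias(\widetilde M_n)=-\frac1n\sum_{k\ne1}\Delta_k\E T_k(n)=O\Big(\frac{\nu_n}n\Big),
\qquad
\|\widetilde M_n-\bar X_1[n]\|_2=O\Big(\frac{\nu_n}n\Big).
\]
If $\nu_n=o(\sqrt n)$, then $\MSE(\widetilde M_n)=\sigma_1^2/n+o(1/n)$ and $\sqrt n(\widetilde M_n-\mu^*)\Rightarrow N(0,\sigma_1^2)$.
\end{theorem}

\subsection{LSA Estimator}

We now state the main theorem. Parts (a) and (b) are proved in Section \ref{pf:size}, and part (c) in Section \ref{pf:sign}.

\begin{theorem}\label{thm:LSA}
Suppose that Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(a)] The bias satisfies
\[
|\Bias(\LSA)|\le8K\sigma_1\Big(\sum_{k\ne1}\Delta_k^{-2}\Big)\frac{\nu_n}{n^{3/2}}+O(n^{-3/2})=O\Big(\frac{\nu_n}{n^{3/2}}\Big).
\]
\item[(b)] $\LSA\to\mu^*$ almost surely, and $\|\LSA-\bar X_1[n]\|_2=o(n^{-1/2})$. The variance and the MSE both equal $\sigma_1^2/n+o(1/n)$, and $\sqrt n(\LSA-\mu^*)\Rightarrow N(0,\sigma_1^2)$. Moreover,
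\begin{equation}\label{eq:mse}
\Var(\LSA)\le\MSE(\LSA)\le K^2\sigma_1^2/n+O(n^{-3}).
\end{equation}
\item[(c)] If $\sigma_1>0$, then $\Bias(\LSA)<0$ for all sufficiently large $n$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:LSA} recovers Theorem 7 of Zhang et al. (2024), along with their Theorems 6 and 8. They write the bias bound as
\[
\frac{K^2\sigma_1^2c_2\nu_n+c_3}{\sqrt n\,(n-Kc_1\nu_n)}+o\Big(\frac{\nu_n}{n^{3/2}}\Big)
\]
for some constants $c_1,c_2,c_3$. This follows from (a) with any $c_1\ge0$ and large enough $c_2,c_3$. Their variance and MSE bounds follow from (\ref{eq:mse}). They state (c) without requiring $\sigma_1>0$, but some such condition is needed. If every system is constant, then the events $B_t$ of Section \ref{pf:prop} never occur, so for large $n$ we have $I_n^*=1$ and the bias is exactly zero.

\section{Conclusions}

The error bounds and CLTs for both estimators come from comparing them with an ordinary average of the best system. For LSA, the comparison is short once the denominator is kept above $n/K$. The same truncation turns the main part of the bias into a sum of nonpositive terms, one for each round, which accounts for its sign.

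\appendix
\section{Appendix}

Throughout, $n$ is large, and
\[
T=T_1(n),\qquad D=n-T=\sum_{k\ne1}T_k(n),\qquad Z_t=S_1(T_1(t)).
\]

\subsection{Lemmas}

We use two textbook facts.

\begin{lemma}[Hoeffding's inequality; Wainwright 2019, Proposition 2.5]\label{hoeff}
Under Assumption \ref{a1}, for $x\ge0$, each of $\P(S_k(s)>x)$ and $\P(S_k(s)<-x)$ is at most $\exp\{-x^2/(2s\bar\gamma^2)\}$.
\end{lemma}

\begin{lemma}[Wald's identities]\label{wald}
For every $k$, $\E S_k(T_k(n))=0$ and $\E S_k(T_k(n))^2=\sigma_k^2\,\E T_k(n)$. Also, $\E(S_1(n)-Z_n)^2=\sigma_1^2\,\E D$.
\end{lemma}

\begin{proof}
The event $\{T_k(n)\ge j\}$ is determined by $X_{k,1},\ldots,X_{k,j-1}$, the samples of the other systems and the auxiliary randomness. So the variables $(X_{k,j}-\mu_k)\1\{T_k(n)\ge j\}$, $j\le n$, are centered and orthogonal, with variances $\sigma_k^2\P(T_k(n)\ge j)$. Sum over $j$. For the last identity, use the complementary indicators.
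\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{pf:prop}

We use the counting argument of Auer et al. (2002). Let $B_t$ be the event that, for some $1\le s<t$,
\[
\bar X_1[s]<\mu^*-\sqrt{2\nu_t/s}\qquad\text{or}\qquad\bar X_k[s]>\mu_k+\sqrt{2\nu_t/s}.
\]
By Lemma \ref{hoeff}, $\P(B_t)\le2te^{-\nu_t/\bar\gamma^2}=O(t^{-3})$. Suppose that system $k$ is sampled at count $s$ in a round $t\in(K,n]$, and that $B_t$ does not occur. Comparing the two indices gives $\mu^*\le\mu_k+2\sqrt{2\nu_t/s}$, so $s\le8\nu_n/\Delta_k^2$. Each count is used at most once. Hence, for $K\le m\le n$,
\[
T_k(n)\le m+\frac{8\nu_n}{\Delta_k^2}+\sum_{t>m}\1_{B_t}.
\]
Take $m=K$. The last sum does not depend on $n$, and its $L^2$ norm is at most $\sum_t\P(B_t)^{1/2}<\infty$. This proves the first two claims. Now take $m=\lfloor n/(2K)\rfloor$. Since $\nu_n=o(n)$, the event $T_k(n)\ge n/K$ forces some $B_t$ with $t>m$, which has probability $O(n^{-2})$.\qed

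\subsection{Proof of Theorem \ref{thm:GA}}\label{pf:GA}

We have
\[
n(\widetilde M_n-\mu^*)=Z_n+\sum_{k\ne1}\{S_k(T_k(n))-\Delta_kT_k(n)\}.
\]
Taking expectations gives the bias. The right side is almost surely $o(n)$, by the strong law and Proposition \ref{prop}. By Lemma \ref{wald} and Proposition \ref{prop}, its $L^2$ distance from $S_1(n)$ is $O(\sqrt{\nu_n}+\nu_n)=O(\nu_n)$. If this is $o(\sqrt n)$, the MSE and the CLT carry over from $\bar X_1[n]$.\qed

\subsection{Proof of Theorem \ref{thm:LSA}(a) and (b)}\label{pf:size}

Put $h(s)=1/\max(s,n/K)$, and define $r_n$ by
\begin{equation}\label{eq:dec}
\LSA-\mu^*=Z_nh(T)+r_n.
\end{equation}
Note that
\begin{equation}\label{eq:h}
h(T)\le K/n,\qquad 0\le h(T)-1/n\le KD/n^2.
\end{equation}
The largest sample size is at least $n/K$. Hence $r_n=0$ when $I_n^*=1$, and both $|\LSA-\mu^*|$ and $|Z_nh(T)|$ are always at most
\[
Y_n=\frac Kn\sum_{k=1}^K\sum_{j=1}^n|X_{k,j}-\mu^*|.
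\]
The triangle inequality gives $\|Y_n\|_8=O(1)$, and Proposition \ref{prop} gives $\P(I_n^*\ne1)=O(n^{-2})$. By H\"older's inequality,
\begin{equation}\label{eq:r}
\E|r_n|^p\le2^p(\E Y_n^{4p})^{1/4}\,\P(I_n^*\ne1)^{3/4}=O(n^{-3/2}),\qquad p=1,2.
\end{equation}

{\bf The Bias.} By Lemma \ref{wald}, $\E Z_n=0$ and $\|Z_n\|_2\le\sigma_1\sqrt n$. So (\ref{eq:h}) and the Cauchy--Schwarz inequality give
\[
|\E[Z_nh(T)]|=|\E[Z_n(h(T)-1/n)]|\le K\sigma_1\|D\|_2/n^{3/2}.
\]
With (\ref{eq:r}) and Proposition \ref{prop}, this proves (a).

{\bf The Variance and the Limit Theorems.} Almost surely $D/n\to0$. Thus $I_n^*=1$ eventually and $T\to\infty$, and the strong law gives $\LSA\to\mu^*$.

Next we replace the random index by a fixed one, as is usual for random sums (R\'enyi 1957). By (\ref{eq:dec}),
\[
\LSA-\bar X_1[n]=(Z_n-S_1(n))h(T)+S_1(n)(h(T)-1/n)+r_n.
\]
Expanding the fourth power gives $\|S_1(n)\|_4=O(\sqrt n)$, and bounded convergence gives $\|D\|_4=o(n)$. So by Lemma \ref{wald}, (\ref{eq:h}) and (\ref{eq:r}),
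\[
\|\LSA-\bar X_1[n]\|_2\le\frac{K\sigma_1\sqrt{\E D}}n+\frac{K\|S_1(n)\|_4\|D\|_4}{n^2}+O(n^{-3/4})=o(n^{-1/2}).
\]
The variance, the MSE and the CLT now carry over from $\bar X_1[n]$. Since $K\ge2$, (\ref{eq:mse}) follows when $\sigma_1>0$.

For $\sigma_1=0$ we use an event that also serves in part (c). Let $\varepsilon=\min_{k\ne1}\Delta_k/2$ and
\[
H_n=\{U_k(s,n)\le\mu^*-\varepsilon\text{ for all }k\ne1\text{ and all }s\ge n/K-1\}.
\]
As $\nu_n=o(n)$, failure of $H_n$ requires $S_k(s)>\varepsilon s/2$ for one such pair $(k,s)$. By Lemma \ref{hoeff}, $\P(H_n^c)$ is exponentially small in $n$. Since $U_k(s,t)\le U_k(s,n)$ for $t\le n$, we also have:
\begin{equation}\label{eq:H}
\parbox{0.8\textwidth}{On $H_n$, if the index of system 1 is at least $\mu^*$ in all rounds $K+1,\ldots,n$, then every other system receives fewer than $n/K$ samples.}
\end{equation}
If $\sigma_1=0$, this gives $\LSA=\mu^*$ on $H_n$. The MSE is then at most $\|Y_n\|_4^2\,\P(H_n^c)^{1/2}$, and (\ref{eq:mse}) holds again.\qed

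\subsection{Proof of Theorem \ref{thm:LSA}(c)}\label{pf:sign}

We pass from GUCB, one round at a time, to a policy that ignores the samples of system 1. Telescoping between two policies is a standard device (e.g., Kakade and Langford 2002), and comparing runs on one array of samples follows Nie et al. (2018) and Shin et al. (2019a).

The {\it reference policy} is GUCB with the index of system 1 replaced by
\[
V(s,t)=\mu^*+\sqrt{2\nu_t/s},
\]
and with ties resolved in favor of the smallest label. For $K\le t\le n$, let {\it run $t$} follow GUCB through round $t$ and the reference policy in rounds $t+1,\ldots,n$. Let $\tau_t$ be its final count of system 1, so that $\tau_n=T$.

\begin{lemma}\label{compare}
On $H_n$, $Z_{t-1}\{h(\tau_t)-h(\tau_{t-1})\}\le0$ for $K<t\le n$.
\end{lemma}

\begin{proof}
Assume $Z_{t-1}\ne0$. Runs $t-1$ and $t$ use different rules only in round $t$. There, the index of system 1 in run $t$ minus that in run $t-1$ equals $Z_{t-1}/T_1(t-1)$. Call the run with the lower index $A$ and the other $B$. We must show $h(\tau^B)\le h(\tau^A)$. From round $t$ on, $A$ samples system 1 only if $V\ge U_k$ for all $k\ne1$, and $B$ samples a system $k\ne1$ only if $U_k>V$. Here each run evaluates the indices at its own counts.

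Suppose instead that $\tau^A>\max(\tau^B,n/K)$. Let $u\ge t$ be the last round in which $A$ samples system 1; it does so at count $s=\tau^A-1$. The count of system 1 in $B$ never exceeds $s$. So after round $u$, some system $k\ne1$ has a count $a$ in $A$ and a larger count in $B$. Thus $B$ sampled it at count $a$ in some round $v\in[t,u]$. As $V$ is nonincreasing in the count,
\[
U_k(a,v)>V(s,v)\qquad\text{and}\qquad U_k(a,u)\le V(s,u).
\]
The first inequality gives $U_k(a,n)>\mu^*$, so $a<n/K-1<s$ on $H_n$. But then $U_k(a,\cdot)-V(s,\cdot)$ is nondecreasing, and the two inequalities contradict each other.
\end{proof}

{\bf Summation by Parts.} Let $\cG$ be generated by the auxiliary randomness and all samples of the systems $k\ne1$. Let $\cF_t$ be generated by $\cG$ and the first $t$ rounds of GUCB. Then $Z_t$ is an $\cF_t$-martingale with $Z_0=0$, and $H_n$ and $\tau_K$ are $\cG$-measurable. Moreover, $\tau_t$ is $\cF_{t-1}$-measurable, because the choice in round $t$ is, and the reference policy reads no sample of system 1. In the identity
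\[
Z_nh(T)=Z_Kh(\tau_K)+\sum_{t=K+1}^n(Z_t-Z_{t-1})h(\tau_t)+\sum_{t=K+1}^nZ_{t-1}\{h(\tau_t)-h(\tau_{t-1})\},
\]
the first two terms on the right therefore have mean zero given $\cG$. By Lemma \ref{compare},
\begin{equation}\label{eq:parts}
\E[Z_nh(T)\1_{H_n}]=-\E\Big[\1_{H_n}\sum_{t=K+1}^n|Z_{t-1}|\,|h(\tau_t)-h(\tau_{t-1})|\Big].
\end{equation}

{\bf The Remainder.} Let $F_n=H_n^c\cup\{\min_{s\le n}S_1(s)<-\varepsilon n/K\}$. Its probability is exponentially small, by Lemma \ref{hoeff}. Outside $F_n$ we have $r_n\le0$, since there $I_n^*\ne1$ implies $\LSA-\mu^*\le-\varepsilon\le Z_nh(T)$. Hence $\LSA-\mu^*\le Z_nh(T)\1_{H_n}+2Y_n\1_{F_n}$. By the Cauchy--Schwarz inequality, for some $c>0$,
\begin{equation}\label{eq:rem}
\Bias(\LSA)\le\E[Z_nh(T)\1_{H_n}]+O(e^{-cn}).
\end{equation}

{\bf Strictness.} It remains to show that (\ref{eq:parts}) outweighs $e^{-cn}$. We do so on an event where the average of system 1 stays high. Since $\sigma_1>0$, there is $d>0$ with $q=\P(X_{1,1}\ge\mu^*+d)>0$. Choose $\theta\in(0,1)$ with $q^\theta>e^{-c}$, put $\eta=\theta d/2$, and let
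\[
L_n=\{S_1(s)\ge\eta s\text{ for all }s\le n\}.
\]
This event occurs if the first $\lceil\theta n\rceil$ centered samples of system 1 are each at least $d$, and the partial sums of the remaining ones, up to the $n$th, are at least $-\eta n$. By independence and Lemma \ref{hoeff}, $\P(L_n)\ge q^{\theta n+1}/2$ for large $n$.

We compare GUCB with run $K$, which depends only on $\cG$. Let $u$ be the last round in which run $K$ samples system 1, and let $a_k$ be its count of system $k\ne1$ at that time. We claim that the $\cG$-measurable event
\[
G_n=H_n\cap\{a_k\ge2\text{ and }U_k(a_k-1,u)<\mu^*+\eta\text{ for all }k\ne1\}
\]
has probability tending to one. Fix a realization with $\bar X_k[s]\to\mu_k$ for all $k\ne1$. Then $H_n$ holds for large $n$, and (\ref{eq:H}), applied to run $K$, gives $u\ge\tau_K>n/K$. Hence $\nu_u\to\infty$ and
\[
U_k(a_k,u)\le V(\tau_K-1,u)=\mu^*+o(1).
\]
So $\nu_u/a_k$ stays bounded and $a_k\to\infty$. It follows that $U_k(a_k-1,u)-U_k(a_k,u)\to0$, which proves the claim.

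On $G_n\cap L_n$, the GUCB index of system 1 is always at least $\mu^*+\eta$. Through round $u$, GUCB therefore never samples a system $k\ne1$ at count $a_k-1$. Thus $T_k(u)<a_k$ for all $k\ne1$, and $\tau_n\ge T_1(u)>\tau_K>n/K$. Also $Z_t\ge\eta$ for $K\le t\le n$. So on this event the sum in (\ref{eq:parts}) is at least $\eta\{h(\tau_K)-h(\tau_n)\}\ge\eta/n^2$. As $G_n$ and $L_n$ are independent, (\ref{eq:parts}) and (\ref{eq:rem}) give, for large $n$,
\[
\Bias(\LSA)\le-\frac{\eta\,q^{\theta n+1}}{4n^2}+O(e^{-cn}).
\]
The right side is eventually negative, because $q^\theta>e^{-c}$.\qed

\section*{References}

\begin{list}{}{\setlength{\itemsep}{0pt}\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Auer, P., N. Cesa-Bianchi, P. Fischer. 2002. Finite-time analysis of the multiarmed bandit problem. {\it Machine Learning}, {\bf 47}, 235--256.
\item Bowden, J., L. Trippa. 2017. Unbiased estimation for response adaptive clinical trials. {\it Statistical Methods in Medical Research}, {\bf 26(5)}, 2376--2388.
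\item Chang, H. S., M. C. Fu, J. Hu, S. I. Marcus. 2005. An adaptive sampling algorithm for solving Markov decision processes. {\it Operations Research}, {\bf 53(1)}, 126--139.
\item Kakade, S., J. Langford. 2002. Approximately optimal approximate reinforcement learning. {\it International Conference on Machine Learning}, 267--274.
\item Kalvit, A., A. Zeevi. 2021. A closer look at the worst-case behavior of multi-armed bandit algorithms. arXiv:2106.02126.
\item Khamaru, K., C.-H. Zhang. 2024. Inference with the upper confidence bound algorithm. arXiv:2408.04595.
\item Lesnevski, V., B. L. Nelson, J. Staum. 2007. Simulation of coherent risk measures based on generalized scenarios. {\it Management Science}, {\bf 53(11)}, 1756--1769.
\item Meng, H., N. Chen, X. Gao. 2026. Design experiments to compare multi-armed bandit algorithms. arXiv:2603.05919.
\item Nie, X., X. Tian, J. Taylor, J. Zou. 2018. Why adaptively collected data have negative bias and how to correct for it. {\it International Conference on Artificial Intelligence and Statistics}, 1261--1269.
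\item R\'enyi, A. 1957. On the asymptotic distribution of the sum of a random number of independent random variables. {\it Acta Mathematica Academiae Scientiarum Hungaricae}, {\bf 8}, 193--199.
\item Shin, J., A. Ramdas, A. Rinaldo. 2019a. Are sample means in multi-armed bandits positively or negatively biased? arXiv:1905.11397.
\item Shin, J., A. Ramdas, A. Rinaldo. 2019b. On the bias, risk and consistency of sample means in multi-armed bandits. arXiv:1902.00746.
\item Wainwright, M. J. 2019. {\it High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.
\item Wang, L., Y. Chen, J. Lu. 2026. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.
\item Zhang, K., G. Liu, W. Shi. 2024. An upper confidence bound approach to estimating the maximum mean. arXiv:2408.04179.
\end{list}

\end{document}
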